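# How Much of the Capacity Region Can Deadline Oblivious Scheduling Guarantee in Cellular Downlink Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station carrying real-time traffic must earn reward while giving every user a prescribed timely throughput. We determine how much of both can be guaranteed without knowing deadlines. Frames are i.i.d., rate regions are convex and down-closed, and objectives are bounded, separable and concave.

In the first part, we map the region $\Lambda$ achievable with full look-ahead to a region $W(\Lambda)$ by a water-filling formula. One deadline oblivious algorithm, given no statistics, attains $W(\Lambda)$ in every instance. For every shape of $\Lambda$ we construct instances, with throughputs of user groups as objectives, which show that this guarantee cannot be enlarged.

In the second part, we solve the per-user problem of ElAzzouni, Ekici and Shroff. Suppose that $\beta$ times the requirements can be met with look-ahead. Then the requirements can always be met obliviously if and only if $\beta\ge e/(e-1)$. In that case the optimal worst-case fraction of the reward is $\kappa(1-e^{-1/\kappa})$, where $\kappa$ is the largest root in $[0,1]$ of $\kappa+(1-\kappa)\beta-\beta^{1-\kappa}/e=1$. If instead $1+\epsilon$ times the requirements can be met obliviously and the statistics are known, the same formula is optimal with $\kappa=e\epsilon/(1+e\epsilon)$. Both bounds are tight on a fixed time-shared channel. They also show that the margin-independent guarantee claimed in that work is false.

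## I. Introduction

Interactive video and cloud gaming produce jobs that are useful only until a deadline, and the Base Station (BS) is often not told that deadline. ElAzzouni, Ekici and Shroff [1] proposed *deadline oblivious* scheduling for such traffic. They state a competitive ratio of about $3.6$ for concave rewards and convex rate regions. They then add long-term timely throughput constraints. Their Theorem V.4 states that a second algorithm, LFDO, meets any strictly feasible constraints and keeps the same fraction of the optimal reward.

For a single objective, the best possible fraction is known to be $1-1/e$. With constraints, one number no longer describes the loss. A constraint has to be met in full, so any throughput lost to unknown deadlines must be bought back with reward. This leads to the question: **"Given what a scheduler with look-ahead can achieve, exactly what can be guaranteed without deadlines?"** Our contributions are as follows.

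1. We define a transform $W(\Lambda)$ of the look-ahead region. Theorem IV.1 shows that a Self-Tuning Deadline Oblivious (STDO) algorithm attains it over i.i.d. frames. STDO learns a discount curve for each objective, and knows neither $\Lambda$ nor the frame distribution.
2. We prove matching lower bounds for every $\Lambda$, using group throughputs as objectives. Theorem V.2 gives one instance whose look-ahead and oblivious regions are arbitrarily close to $\Lambda$ and $W(\Lambda)$. Theorem V.3 excludes any point outside $W(\Lambda)$ on a fixed time-shared channel whose look-ahead region contains $\Lambda$.
3. For the per-user constraints of [1], we find the optimal reward fraction as a function of the feasibility margin. The margin may be measured with look-ahead (Theorem VI.2) or, for known statistics, without it (Theorem VI.3). No positive fraction holds for all margins. Example VI.1 refutes Theorem V.4 of [1] with three jobs.

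The fraction $1-1/e$ originates in online matching and AdWords [2], [3]. It was extended to concave returns in [4], [5] and to general concave diminishing-returns objectives by Patton [6]. Using such an algorithm inside a virtual queue scheme [7] gives the scaled region $(1-1/e)\Lambda$. Approachability with approximation oracles gives scaled targets in the same way [8].

The closest results on several objectives are by Korula, Mirrokni and Zadimoghaddam [9] and Esfandiari, Korula and Mirrokni [10]. For two matching objectives with large capacities, each compared with its own optimum, they obtain the pairs $(\chi(p),\chi(1-p))$, where
$$\chi(p)=p(1-e^{-1/p}),\qquad \chi(0)=0,$$
together with nearly matching hardness. Their curve is $W(\Lambda)$ for a triangle $\Lambda$. Constrained scheduling needs more general shapes, because its benchmark serves the objectives jointly.

We borrow several tools. Greedy allocation on a smoothed objective is from [5], [6], and the random upper-triangular instance is from [2]. Combining a trusted policy with a competitive one appears in [11]. The frame model of timely throughput goes back to [12].

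## II. System Model

Time is divided into frames of $D$ slots. Frames are i.i.d., with a distribution of finite support as in [1]. We allow arbitrary dependence within a frame.

A frame contains finitely many jobs. Job $j$ has a user, a size $Y_j$, and an activity window $[a_j,d_j]\subseteq[1,D]$. The diagonal matrix $A_t$ indicates the jobs active in slot $t$.

In slot $t$ the users' rates must lie in a compact convex set $R[t]$. This set is *down-closed*: lowering a rate keeps it feasible. We write $x_t\in R[t]$ if the nonnegative job rates $x_t$ sum to feasible user rates. The service vector of the frame is $y=\sum_tA_tx_t$. Service assigned beyond $Y_j$ is worthless and need not be transmitted.

There are $m+1$ objectives
$$G_i(y)=\sum_j f_{ij}(y_j),\qquad i=0,\dots,m.$$
Each $f_{ij}$ is concave, nondecreasing and constant beyond $Y_j$. It has $f_{ij}(0)=0$ and finite slope at $0$. In the problem of [1], $G_0$ is the total reward and $G_n=\sum_{j\text{ of user }n}\min(y_j,Y_j)$ is the timely throughput of user $n$.

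In slot $t$, a *deadline oblivious* scheduler sees $R[t]$, which jobs are active, and all parameters of these jobs except their deadlines. It remembers the past and may randomize. A *look-ahead* scheduler sees the whole frame in advance.

## III. Problem Formulation

Let $G_i[k]$ be the value of objective $i$ in frame $k$. A scheduler *attains* $v\ge0$ if
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,G_i[k]\ge v_i\quad\text{for all }i.$$

The *look-ahead region* $\Lambda$ is the set of $z\ge 0$ with $z\le\mathbb E\,G(y)$ for some look-ahead schedule. The *oblivious region* $\mathcal O$ is the closure of the corresponding set for one-frame oblivious policies, which may know the frame distribution. Both regions are compact, convex and down-closed.

Earlier frames give a scheduler only independent randomness. Hence $\mathcal O$ is exactly the set of obliviously attainable vectors. For feasible requirements $\delta=(\delta_1,\dots,\delta_m)$, the benchmark of [1] is
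$$P^*=\max\{z_0:(z_0,\delta)\in\Lambda\}.$$

We use *separation* in the following form. A vector $v\ge0$ lies in a compact convex down-closed set $X\subset\mathbb R_+^{m+1}$ if and only if $q\cdot v\le\max_{z\in X}q\cdot z$ for all $q\ge0$.

**Definition III.1.** For a bounded random variable $Z\ge0$, let
$$\Psi(Z)=\sup\big\{\mathbb E[Z(1-e^{-U})]:\ U\ge0,\ \mathbb E\,U\le1\big\},$$
where $U$ may depend on $Z$. For a nonempty compact $\Lambda\subset\mathbb R_+^{m+1}$, let
$$W(\Lambda)=\{v\ge0:\ \text{some random vector }Z\in\Lambda\text{ has }v_i\le\Psi(Z_i)\text{ for all }i\}.$$

For convex down-closed $\Lambda$ we have $(1-1/e)\Lambda\subseteq W(\Lambda)\subseteq\Lambda$. The shape of $\Lambda$ decides where $W(\Lambda)$ falls between these sets. A box shrinks by exactly $1-1/e$. For the unit simplex, a uniformly random vertex $Z$ shows that the symmetric boundary point keeps a fraction $1-e^{-(m+1)}$.

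### Dual Problem

For $\eta>0$, let $\psi_\eta(s)=(1-\eta/s)^+$, with $\psi_\eta(0)=0$, and let
$$c_\eta(z)=\int_0^z\psi_\eta(s)\,ds=(z-\eta)^+-\eta\ln^+(z/\eta)=\max_{u\ge0}\big[z(1-e^{-u})-\eta u\big].\tag{1}$$
This function is convex and nondecreasing in $z$, and convex in $\eta$. For vectors $q\ge0$ and $\eta>0$, define
$$S(q,\eta)=\max_{z\in\Lambda}\sum_iq_ic_{\eta_i}(z_i),\qquad H(q,\eta)=q\cdot\eta+S(q,\eta).$$

**Lemma III.2 (Duality).**

1. $\Psi(Z)=\inf_{\eta>0}[\eta+\mathbb E\,c_\eta(Z)]$. If $Z$ is not almost surely zero, some $\eta$ satisfies $\mathbb E\ln^+(Z/\eta)=1$. For this $\eta$, the choice $U=\ln^+(Z/\eta)$ is optimal and $\Psi(Z)=\mathbb E(Z-\eta)^+$.
2. $W(\Lambda)$ is compact, convex and down-closed, and $\max_{v\in W(\Lambda)}q\cdot v=\inf_{\eta>0}H(q,\eta)$ for all $q\ge0$.

*Proof.* By (1), $\mathbb E[Z(1-e^{-U})]\le\eta+\mathbb E\,c_\eta(Z)$ whenever $\mathbb E\,U\le1$. If $Z$ is not almost surely zero, $\mathbb E\ln^+(Z/\eta)$ decreases continuously from $\infty$ to $0$ as $\eta$ grows. Where it equals $1$, the stated $U$ makes both sides equal to $\mathbb E(Z-\eta)^+$. The case $Z=0$ is immediate.

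By part 1, $\Psi(Z_i)$ is an infimum of weakly continuous affine functions of the law of $Z$. It is therefore concave and upper semicontinuous in that law. The laws on $\Lambda$ form a weakly compact convex set, so $W(\Lambda)$ is compact and convex. It is down-closed by definition.

The function $\sum_iq_i(\eta_i+\mathbb E\,c_{\eta_i}(Z_i))$ is continuous and affine in the law, and continuous and convex in $\eta$. Both domains are convex and one is compact. Sion's minimax theorem [13] therefore lets us exchange the maximum over laws with the infimum over $\eta$. ∎

## IV. Self-Tuning Deadline Oblivious (STDO) Algorithm

### A. Algorithm

Primal-dual schedulers discount a job as it fills up. The classical discount at fill level $w$ is $1-e^{-(1-w)}$ [3]. We use a family of discount curves, and each objective learns which one to apply.

Let $\pi$ be a finitely supported distribution on $(0,\infty)$ with largest support point $\bar u$. The function
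$$w_\pi(p)=\sum_u\pi(u)\Big(1+\frac{\ln(1-p)}u\Big)^+,\qquad 0\le p\le1-e^{-\bar u},$$
decreases strictly and continuously from $1$ to $0$. Let $\phi_\pi$ be its inverse on $[0,1]$, extended by zero beyond $1$, and let $\Phi_\pi(w)=\int_0^w\phi_\pi$. A point mass at $u$ gives $\phi_\pi(w)=1-e^{-u(1-w)}$ on $[0,1]$.

Write $f_{ij}(y)=\int\min(y,s)\,\mu_{ij}(ds)$. Here $\mu_{ij}$ is the finite measure on $(0,Y_j]$ whose tail $\mu_{ij}((s,\infty))$ is the right derivative of $f_{ij}$ at $s$. Given one distribution $\pi_i$ per objective, define
$$F_i(y)=\sum_j\int s\,\Phi_{\pi_i}(y_j/s)\,\mu_{ij}(ds),$$
$$\Gamma_i(u,y)=\frac1u\sum_j\int s\,\big(1-e^{-u}-\phi_{\pi_i}(y_j/s)\big)^+\mu_{ij}(ds).$$
The function $F_i$ is separable, concave and continuously differentiable, with $\partial_jF_i(y)=\int\phi_{\pi_i}(y_j/s)\,\mu_{ij}(ds)\ge0$. The score $\Gamma_i(u,y)$ will be the feedback for the exponent $u$.

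We assume a known bound on the objectives and scale them so that $\sum_jf_{ij}(Y_j)\le1$ in every frame. Since $1-e^{-u}\le u$, this gives $0\le\Gamma_i\le1$. For a horizon of $K\ge2$ frames, set
$$\nu=\lceil\sqrt K\rceil,\quad\mathcal U=\{1/\nu,2/\nu,\dots,\nu\},\quad V=K^{1/2},\quad\bar Q=K^{3/4},\quad\lambda=\frac{\sqrt{8\ln|\mathcal U|/K}}{\bar Q}.$$

> **Algorithm 1: STDO**
>
> **Initialize** $Q_1=\dots=Q_m=0$, and let each $\pi_i$ be uniform on $\mathcal U$.
>
> **For** each frame $k=1,\dots,K$:
>
> 1. Set $q=(V,Q_1,\dots,Q_m)$ and $y=0$.
> 2. In each slot, choose $x_t\in\arg\max_{x\in R[t]}\sum_iq_iF_i(y+A_tx)$ and add $A_tx_t$ to $y$.
> 3. When the frame ends, multiply each $\pi_i(u)$ by $\exp(\lambda q_i\Gamma_i(u,y))$ and renormalize.
> 4. For $i\ge1$, set $Q_i\leftarrow\min\{\bar Q,(Q_i+\delta_i-G_i(y))^+\}$.

Step 2 is one separable concave maximization over the active jobs. No step uses a deadline.

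### B. Analysis

**Theorem IV.1 (Key Theorem).** There is an absolute constant $C$ with the following property. Consider any instance of Section II, normalized as above, and any $v_0$ with $(v_0,\delta)\in W(\Lambda)$. For every $K'\le K$, each of the deficits
$$\Delta_0=\sum_{k\le K'}(v_0-\mathbb E\,G_0[k]),\qquad\Delta_i=\sum_{k\le K'}(\delta_i-\mathbb E\,G_i[k])\quad(i\ge1)$$
of STDO is at most $C(m+1)K^{3/4}\sqrt{\ln K}$. Restarted with horizons $2,4,8,\dots$, STDO attains $(v_0,\delta)$. In particular, $W(\Lambda)\subseteq\mathcal O$.

The algorithm is not given $v_0$, so it attains the largest admissible value. We prove the theorem through three lemmas about a single frame. They hold for all $q\ge0$ and all finitely supported $\pi_i$.

**Lemma IV.2.** For every $y\ge0$,
$$G_i(y)=F_i(y)+\sum_u\pi_i(u)\Gamma_i(u,y).$$

*Proof.* Put $\pi=\pi_i$ and $B(p)=\sum_u\frac{\pi(u)}u(1-e^{-u}-p)^+$. Except at finitely many points,
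$$B'(p)=-\sum_{u:\,1-e^{-u}>p}\frac{\pi(u)}u=(1-p)\,w_\pi'(p).$$
So the continuous, piecewise smooth function $B(\phi_\pi(w))$ has derivative $1-\phi_\pi(w)$ on $(0,1)$. It vanishes at $w=0$ and is constant for $w\ge1$. Therefore
$$\min(w,1)=\Phi_\pi(w)+B(\phi_\pi(w))\quad\text{for all }w\ge0.$$
Set $w=y_j/s$, multiply by $s$, integrate against $\mu_{ij}$, and sum over $j$. ∎

**Lemma IV.3.** Let $F=\sum_iq_iF_i$, and let $y$ be the final service vector produced by Step 2. Every feasible schedule $(x'_t)$ for the same frame, with service vector $y'$, satisfies $\langle\nabla F(y),y'\rangle\le F(y)$.

*Proof.* Let $y^{(t)}$ be the service after slot $t$. Then
$$\langle\nabla F(y),A_tx_t'\rangle\overset{(a)}\le\langle\nabla F(y^{(t)}),A_tx_t'\rangle\overset{(b)}\le\langle\nabla F(y^{(t)}),A_tx_t\rangle\overset{(c)}\le F(y^{(t)})-F(y^{(t-1)}).$$
Here (a) holds because $F$ is separable and concave and $y\ge y^{(t)}$. Step (b) is the first-order optimality condition of Step 2, and (c) is concavity. Sum over $t$ and use $F(0)=0$. ∎

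**Lemma IV.4.** For all $y,y'\ge0$ and $u>0$,
$$u\,\Gamma_i(u,y)+\langle\nabla F_i(y),y'\rangle\ge(1-e^{-u})\,G_i(y').$$
This also holds for $u=0$ if the first term is read as zero.

*Proof.* With $a=1-e^{-u}$ and $p=\phi_{\pi_i}(y_j/s)$,
$$s(a-p)^++py_j'\ge\big((a-p)^++p\big)\min(y_j',s)\ge a\min(y_j',s).$$
Integrate against $\mu_{ij}$ and sum over $j$. ∎

*Proof of Theorem IV.1.* Put $v=(v_0,\delta)$. Choose a random $Z\in\Lambda$ and $U_i\ge0$ with $\mathbb E\,U_i\le1$ and $\mathbb E[Z_i(1-e^{-U_i})]\ge v_i$. Round each $U_i$ down to $\mathcal U\cup\{0\}$. This lowers $1-e^{-U_i}$ by at most $\max(1/\nu,e^{-\nu})=1/\nu$.

The rounded vector takes finitely many values $u^\ell$, with probabilities $\alpha_\ell$. Let $z^\ell$ be the conditional mean of $Z$ given the value $u^\ell$. It lies in $\Lambda$ by convexity. Since $Z_i\le1$,
$$\sum_\ell\alpha_\ell u_i^\ell\le1,\qquad\sum_\ell\alpha_\ell(1-e^{-u_i^\ell})z_i^\ell\ge v_i-1/\nu.\tag{2}$$

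For each $\ell$, fix a look-ahead schedule with expected value at least $z^\ell$. Let $G_i^\ell[k]$ be its value in frame $k$, and let $\Gamma_{ik}(u)$ be the score computed by STDO in that frame. Apply Lemmas IV.3 and IV.4 to each of these schedules, average with the weights $\alpha_\ell$, and use Lemma IV.2. This gives
$$
\begin{aligned}
q[k]\cdot G[k]\ \ge\ &\sum_iq_i[k]\sum_\ell\alpha_\ell(1-e^{-u_i^\ell})G_i^\ell[k]\\
&+\sum_iq_i[k]\Big(\sum_u\pi_{ik}(u)\Gamma_{ik}(u)-\sum_\ell\alpha_\ell u_i^\ell\Gamma_{ik}(u_i^\ell)\Big).
\end{aligned}\tag{3}
$$

Step 3 runs exponential weights on the gains $q_i[k]\Gamma_{ik}(u)\in[0,\bar Q]$. On every sequence of $K'$ gain vectors in $[0,1]^{\mathcal U}$, exponential weights with rate $\lambda'$ has regret at most $\ln|\mathcal U|/\lambda'+K'\lambda'/8$ [14, Theorem 2.2]. As $|\mathcal U|=\nu^2$, on every sample path
$$\sum_{k\le K'}q_i[k]\sum_u\pi_{ik}(u)\Gamma_{ik}(u)\ge\max_{u\in\mathcal U}\sum_{k\le K'}q_i[k]\Gamma_{ik}(u)-\bar Q\sqrt{K\ln\nu}.$$
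The scores are nonnegative, and by (2) the coefficients $\alpha_\ell u_i^\ell$ sum to at most one. So the second line of (3), summed over $k\le K'$, is at least $-(m+1)\bar Q\sqrt{K\ln\nu}$.

The weights $q[k]$ are independent of frame $k$. Taking expectations in (3) and using (2), we get
$$\mathbb E\sum_{k\le K'}q[k]\cdot(v-G[k])\le\mathcal E:=(m+1)K^{5/4}(1+\sqrt{\ln K}).\tag{4}$$

Step 4 is a projection onto $[0,\bar Q]^m$. For any $Q^\circ$ in this box,
$$\|Q[k+1]-Q^\circ\|^2\le\|Q[k]-Q^\circ\|^2+2\sum_{i\ge1}(Q_i[k]-Q^\circ_i)(\delta_i-G_i[k])+m.$$
Telescoping and adding (4) yields
$$V\Delta_0+\sum_{i\ge1}Q_i^\circ\Delta_i\le\mathcal E+\tfrac12mK+\tfrac12\|Q^\circ\|^2.$$
The choice $Q^\circ=0$ gives the bound on $\Delta_0$. To bound $\Delta_i$, take $Q^\circ$ to be $\bar Q$ times the $i$th unit vector and use $\Delta_0\ge-K$.

With restarts, the deficits over the first $k$ frames add up to $O((m+1)k^{3/4}\sqrt{\ln k})$, which is $o(k)$. ∎

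## V. Matching Lower Bounds

The instances of this section have $m+1$ groups of $L$ users, indexed by $(i,\ell)$ with $1\le\ell\le L$. Objective $G_i$ is the average timely throughput in group $i$. The rate regions are deterministic.

At the start of the frame, each user receives $M$ jobs of size $h$ that differ only in their deadlines. A uniformly random permutation, independent across users, assigns them *ranks* $1,\dots,M$. For each user, the deadline is a fixed nonincreasing function of the rank. The scheduler knows everything except the permutations.

**Lemma V.1.** Fix a user. Let $r(t)$ be its number of active jobs in slot $t$, and let $x(t)$ be the total rate they receive. For every oblivious policy and every $\eta>0$, the expected timely throughput of the user is at most
$$\eta+\mathbb E\sum_t\psi_\eta(r(t)h)\,x(t).$$

*Proof.* Let $\omega_r=\min\{1,(\eta/h-r+1)^+\}$, so that $\sum_{r\le k}\omega_r=\min(k,\eta/h)$. A job of rank $r$ with service $y$ delivers
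$$\min(y,h)\le\omega_rh+(1-\omega_r)y.$$
The first terms sum to at most $\eta$.

Condition on the scheduler's coins and its observations up to slot $t$. These determine the rates in that slot, while the rank of each active job is uniform on $\{1,\dots,r(t)\}$. The conditional mean of its coefficient $1-\omega_r$ is therefore $\psi_\eta(r(t)h)$. ∎

### A. One Instance for the Whole Region

**Theorem V.2.** Let $\Lambda^\circ\subset\mathbb R_+^{m+1}$ be nonempty, compact, convex and down-closed, and let $\xi>0$. There is an instance of the above form, with rate regions that vary within the frame, such that:

1. $\Lambda^\circ\subseteq\Lambda\subseteq(1+\xi)\Lambda^\circ$;
2. every $v\in\mathcal O$ satisfies $v\le v'+\xi\mathbf 1$ for some $v'\in W(\Lambda^\circ)$.

*Proof.* Take $h=\xi/2$, and $M\ge1$ such that $Mh$ bounds all coordinates in $\Lambda^\circ$. Let $D=L+M-1$. The job of rank $r$ of user $(i,\ell)$ has deadline $\ell+M-r$. Put
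$$b_r(s)=\min\{h,(s-(r-1)h)^+\}.$$

Each $z\in\Lambda^\circ$ defines a transmission *mode* in slot $t$. The mode gives user $(i,\ell)$ the rate $b_r(z_i)$ if $r=\ell+M-t$ lies in $\{1,\dots,M\}$, and zero otherwise. In the first case the user has exactly $r$ active jobs. Let $R[t]$ be the down-closed convex hull of the modes.

A look-ahead scheduler can use mode $z$ throughout and always serve the jobs that are about to expire. Each user in group $i$ then receives $\sum_rb_r(z_i)=z_i$. Conversely, in every slot the vector of total group rates lies in $\Lambda^\circ$. Hence $\Lambda^\circ\subseteq\Lambda\subseteq(D/L)\Lambda^\circ$.

Since $\psi_\eta$ is nondecreasing and at most one,
$$\sum_r\psi_\eta(rh)b_r(z_i)\le\int_0^{z_i}\psi_\eta(s+h)\,ds\le c_\eta(z_i)+h.$$
Sum Lemma V.1 over all users, with weight $q_i/L$ and parameter $\eta_i$ in group $i$. With $H$ computed for $\Lambda^\circ$, every $v\in\mathcal O$ satisfies
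$$q\cdot v\le\frac DL\big(H(q,\eta)+h\|q\|_1\big)\quad\text{for all }q\ge0,\ \eta>0.$$

By Lemma III.2, $\inf_\eta H(q,\eta)=\max_{v'\in W(\Lambda^\circ)}q\cdot v'$, and this is at most $Mh\|q\|_1$. So for $L$ large enough, independently of $q$,
$$q\cdot v\le\max_{v'\in W(\Lambda^\circ)}q\cdot(v'+\xi\mathbf 1)\quad\text{and}\quad D/L\le1+\xi.$$
Separation completes the proof. ∎

### B. A Fixed Time-Shared Channel

To exclude one given point, we need neither channel variation nor simultaneous transmission. A *fixed time-shared channel* has the same region $\{x\ge0:\sum_nx_n/\rho_n\le1\}$ in every slot, where $\rho_n$ is the peak rate of user $n$.

The next instances satisfy Assumption V.1 of [1]. Knowing the deadlines in them amounts to full look-ahead, so the entire loss is due to obliviousness.

**Theorem V.3.** Let $\Lambda^\circ\subset\mathbb R_+^{m+1}$ be nonempty and compact, and compute $S$ and $H$ for $\Lambda^\circ$. For all $q\ge0$, $\eta>0$ and $\xi>0$, there is an instance of the above form on a fixed time-shared channel such that:

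1. for each $z\in\Lambda^\circ$, some look-ahead schedule gives every user of every group $i$ at least $z_i$;
2. every $v\in\mathcal O$ satisfies $q\cdot v\le H(q,\eta)+\xi$.

Consequently, every $v\ge0$ outside $W(\Lambda^\circ)$ is obliviously unattainable in some such instance with property 1.

*Proof.* We arrange the deadlines so that, at any time, the jobs about to expire have almost the same dual value per slot.

Rescale so that all $q_i\le1/2$. Take $h\in(0,1/2]$ and $g=1+h$, and let $M\ge1$ be such that $Mh$ bounds all coordinates in $\Lambda^\circ$. For $p\in[h,1]$, let $\tau(p)$ be the largest integer with $g^{-\tau(p)}\ge p$. Then
$$p\le g^{-\tau(p)}<gp,\qquad0\le\tau(p)\le\bar\tau:=\tau(h).$$
Define
$$p_{ir}=q_i\psi_{\eta_i}(rh)+h,\qquad\sigma=\max_{z\in\Lambda^\circ}\sum_i\sum_{r=1}^{\lceil z_i/h\rceil}g\,h\,p_{ir}.$$
Each $\psi_{\eta_i}$ is monotone and bounded, so its Riemann sums converge uniformly in $z$. Hence $\sigma\to S(q,\eta)$ as $h\to0$.

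User $(i,\ell)$ has peak rate $g^{-\ell}$. The frame consists of phases $k=1,\dots,L+\bar\tau$, and phase $k$ has $\lfloor\sigma g^k\rfloor+1$ slots. The job of rank $r$ of user $(i,\ell)$ expires at the end of phase $\ell+\tau(p_{ir})$. This deadline is nonincreasing in $r$.

*Property 1.* Serve each job with $r\le\lceil z_i/h\rceil$ entirely in its last phase $k=\ell+\tau(p_{ir})$. This takes $hg^\ell\le g^k\cdot g\,h\,p_{ir}$ slots of air time. Each pair $(i,r)$ contributes at most one job to a phase. The total demand in phase $k$ is thus at most $\sigma g^k$, which fits.

*Property 2.* Suppose user $(i,\ell)$ has $r\ge1$ active jobs in phase $k$. Then rank $r$ is active, so $k\le\ell+\tau(p_{ir})$ and
$$q_i\psi_{\eta_i}(rh)\,g^{-\ell}\le g^{-\tau(p_{ir})-\ell}\le g^{-k}.\tag{5}$$
Sum Lemma V.1 over all users, with weight $q_i$ and parameter $\eta_i$ in group $i$. By (5), a slot of phase $k$ contributes at most $g^{-k}$, however it is shared. Hence every $v\in\mathcal O$ satisfies
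$$L\,q\cdot v\le L\,q\cdot\eta+\sum_k(\sigma g^k+1)g^{-k}\le L\,q\cdot\eta+(L+\bar\tau)\sigma+1/h.$$
Choose $h$ small and then $L$ large.

Finally, let $v\notin W(\Lambda^\circ)$. Separation and Lemma III.2 give $q$ and $\eta$ with $H(q,\eta)<q\cdot v$. Take $\xi$ smaller than the gap. ∎

Splitting every slot into many equal slots, with proportionally smaller rates, changes none of these bounds. They therefore persist when the capacity-to-job-size ratio $F_{\max}$ of [1] tends to zero.

## VI. Optimal Reward with Timely Throughput Constraints

We now return to the problem of [1], in which $G_0$ is the reward and each user has its own requirement $\delta_n$. A small example shows that the answer must depend on the feasibility margin.

**Example VI.1.** A unit-rate channel is shared for two slots. User 1 has two unit jobs with no reward, whose deadlines are $1$ and $2$ in random order. User 2 has one unit job with deadline $1$ and reward $f(y)=y$. Let $\delta=(3/2-\xi,\,0)$ for a small $\xi>0$.

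An oblivious policy that gives user 1 an expected share $x$ of the first slot delivers it at most $1+x/2$ on average, and this value is achievable. The choice $x=1-\xi$ shows that $\delta$ is strictly feasible, even obliviously. However, meeting $\delta$ forces $x\ge1-2\xi$, which leaves reward at most $2\xi$.

With look-ahead, user 1 needs only half of the first slot, so $P^*\ge1/2$. The achievable reward fraction is thus at most $4\xi$.

This contradicts Theorem V.4 of [1]. In the notation of that paper, competitiveness gives $\gamma(VP+Q\cdot b)\ge VP'+Q\cdot b'$. The inequality used in its proof needs an additional $(\gamma-1)Q\cdot\delta$ on the right.

Here and below, our hard instances have rewards that are linear up to the job size. Adding a small multiple of $\ln(1+y)$ makes them strictly concave on $[0,Y_j]$, as [1] assumes. This changes every schedule's reward by an arbitrarily small amount, so the conclusions persist.

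### A. Margin Measured with Look-ahead

**Theorem VI.2.** Fix $\beta\ge1$, and consider instances in which $\beta\delta$ can be met with look-ahead.

1. If $\beta<e/(e-1)$, there is such an instance in which no oblivious scheduler meets $\delta$.
2. If $\beta\ge e/(e-1)$, let $\kappa_\beta$ be the largest root in $[0,1]$ of
$$\theta_\beta(\kappa):=\kappa+(1-\kappa)\beta-\beta^{1-\kappa}/e=1.$$
In every such instance, STDO with restarts attains $(\chi(\kappa_\beta)P^*,\delta)$, without knowing $\beta$. For every $\xi>0$, there is such an instance in which no oblivious scheduler attains $((\chi(\kappa_\beta)+\xi)P^*,\delta)$.

The hard instances use a fixed time-shared channel.

*Proof.* We first compute $W$ for $\Lambda_\beta=\{(1,1),(0,\beta)\}$. Let $(I,T)$ equal $(1,1)$ with probability $\kappa$ and $(0,\beta)$ otherwise. Lemma III.2 gives $\Psi(I)=\chi(\kappa)$, which is increasing in $\kappa$.

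We claim that $\Psi(T)\ge1$ if and only if $\theta_\beta(\kappa)\ge1$.

- If $(1-\kappa)\ln\beta\le1$, the level $\eta=\beta^{1-\kappa}/e$ is at most $1$ and satisfies $\mathbb E\ln^+(T/\eta)=1$. Hence $\Psi(T)=\mathbb E\,T-\eta=\theta_\beta(\kappa)$.
- Otherwise, $\mathbb E\,T\ge(1-\kappa)\beta>\beta/\ln\beta\ge e$. Both $\Psi(T)$ and $\theta_\beta(\kappa)$ are then at least $(1-1/e)\mathbb E\,T>1$. For the first, take $U=1$. For the second, use the AM–GM inequality $\beta^{1-\kappa}\le\mathbb E\,T$.

If $\beta<e/(e-1)$, then $\Psi(T)\le\Psi(\beta)=(1-1/e)\beta<1$ for every $\kappa$. So $(0,1)\notin W(\Lambda_\beta)$.

If $\beta\ge e/(e-1)$, then $\theta_\beta(0)\ge1>\theta_\beta(1)$. So $\kappa_\beta$ exists and is the largest $\kappa$ with $\Psi(T)\ge1$. Therefore
$$\max\{v_0:(v_0,1)\in W(\Lambda_\beta)\}=\chi(\kappa_\beta).$$

*Achievability.* With $\kappa=\kappa_\beta$, the random vector $(IP^*,T\delta)$ lies in $\Lambda$. Since $\Psi$ is positively homogeneous, $(\chi(\kappa_\beta)P^*,\delta)\in W(\Lambda)$. Apply Theorem IV.1.

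*Impossibility.* Apply Theorem V.3 to $\Lambda_\beta$, with $v=(0,1)$ for part 1 and $v=(\chi(\kappa_\beta)+\xi,1)$ for part 2. Users in group 0 have requirement zero, and their jobs earn $y/L$. Users in group 1 have requirement one, and their jobs earn nothing. Property 1 shows that $\beta\delta$ is feasible and $P^*\ge1$. A scheduler contradicting either claim would attain $v$. ∎

### B. Margin Measured without Look-ahead

An operator may instead know that some oblivious policy meets the requirements with room to spare. Feasibility is then assured, and only the reward is in question.

**Theorem VI.3.** Fix $\epsilon>0$ and let $\kappa=e\epsilon/(1+e\epsilon)$. If $(1+\epsilon)\delta$ can be met obliviously, then an oblivious scheduler that knows the frame distribution attains $(\chi(\kappa)P^*,\delta)$. No larger fraction holds for all such instances, even on a fixed time-shared channel.

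*Proof of achievability.* Fix $q\ge0$. Take an oblivious policy $x^b$, with service $y^b$, that meets $(1+\epsilon)\delta$ up to an arbitrarily small error.

In slot $t$, transmit $(1-\kappa)x_t^b+x_t$, where $x_t\in\kappa R[t]$ is chosen by Step 2 of Algorithm 1 with weights $q$. The sum is feasible by convexity. Step 2 counts only its own service $y$. It uses the reward $G_0$ and the throughput objectives
$$\tilde G_n(y)=\sum_{j\text{ of user }n}\min(y_j,\kappa Y_j).$$
Let $\pi_0$ be the point mass at $1/\kappa$, and let every other $\pi_n$ be the point mass at $1$.

Let $y^*$ be a look-ahead schedule achieving $(P^*,\delta)$. Then $\kappa y^*$ is feasible for the regions $\kappa R[t]$, and
$$
\begin{aligned}
q_0G_0(y)+\sum_nq_n\tilde G_n(y)
&\overset{(a)}\ge q_0\big[\Gamma_0(1/\kappa,y)+\kappa\langle\nabla F_0(y),y^*\rangle\big]\\
&\qquad+\sum_nq_n\big[\Gamma_n(1,y)+\langle\nabla F_n(y),\kappa y^*\rangle\big]\\
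&\overset{(b)}\ge q_0\chi(\kappa)G_0(y^*)+(1-1/e)\kappa\sum_nq_nG_n(y^*).
\end{aligned}
$$
Here (a) uses Lemmas IV.2 and IV.3. Step (b) uses Lemma IV.4 and $\tilde G_n(\kappa y^*)=\kappa G_n(y^*)$.

The combined schedule earns reward at least $G_0(y)$, and it gives user $n$ at least $(1-\kappa)G_n(y^b)+\tilde G_n(y)$. Our choice of $\kappa$ makes
$$(1-\kappa)(1+\epsilon)+(1-1/e)\kappa=1.$$
Taking expectations and letting the error vanish gives $\max_{v\in\mathcal O}q\cdot v\ge q\cdot(\chi(\kappa)P^*,\delta)$. This holds for every $q\ge0$, so separation applies.

*Proof of impossibility.* Take $\epsilon'>\epsilon$ and $\kappa'=e\epsilon'/(1+e\epsilon')$. Put $\eta_1=1/e$ and $\eta_0=z_0e^{-1/\kappa'}$, where $z_0>0$ is chosen so that
$$c_{\eta_0}(z_0)=z_0-\eta_0-\eta_0/\kappa'=\epsilon'+1/e.$$
Such a $z_0$ exists because the middle expression is a positive multiple of $z_0$. Multiplying by $\kappa'$ gives $\eta_0+\epsilon'=\chi(\kappa')z_0$.

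Use the construction of Theorem V.3 with $\Lambda^\circ=\{(z_0,1)\}$ and $q=(1/2,1/2)$. Assign rewards and requirements as in Theorem VI.2, so that $P^*\ge z_0$. Since $c_{1/e}(1)=1-2/e$,
$$2S=1+\epsilon'-1/e,\qquad2H=1+\epsilon'+\eta_0.$$

Give each user $(1,\ell)$ one extra job, of size $1+\epsilon'$ and with no reward, that expires at the end of phase $\ell+\tau(1/2)$. While it is active in phase $k$, its weighted value per slot is $g^{-\ell}/2\le g^{-k}$. It thus obeys the same bound as (5), and property 2 still holds.

A scheduler that meets $\delta$ has group throughput $G_1$ at least one in the long run. Its reward is therefore at most
$$2H+2\xi-1=\chi(\kappa')z_0+2\xi.$$

It remains to verify the oblivious margin. Consider the following policy in phase $k$, which skips users that do not exist.

- First serve user $(1,k-\bar\tau)$. Its ranks $r\le\lfloor\eta_1/h\rfloor$ have $p_{1r}=h$ and are still active. Complete any $\lfloor\eta_1/h\rfloor$ of its active jobs of size $h$. Jobs expire only at phase ends, so this needs no knowledge of ranks. It takes at most $\eta_1g^{k-\bar\tau}\le hg^k$ slots.
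- Give the remaining time, at least $(\sigma-h)g^k$ slots, to the extra job of user $(1,k-\tau(1/2))$.

Every user in group 1 receives at least
$$\eta_1-h+\min\{1+\epsilon',\,2(\sigma-h)/g\}.$$
As $h\to0$ this tends to $1/e+2S=1+\epsilon'$, so it exceeds $1+\epsilon$ for small $h$. Letting $\xi\to0$ and then $\epsilon'\to\epsilon$ completes the proof. ∎

## VII. Numerical Results

The table evaluates the formula of Theorem VI.2. For comparison, the last row gives the reward fraction guaranteed by the scaled region $(1-1/e)\Lambda$, namely $((1-1/e)\beta-1)/(\beta-1)$.

| Look-ahead margin $\beta$ | $e/(e-1)$ | 1.7 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_\beta$ | 0 | 0.194 | 0.468 | 0.761 | 0.955 | 1 |
| Optimal fraction (STDO) | 0 | 0.193 | 0.413 | 0.556 | 0.620 | 0.632 |
| Scaled region | 0 | 0.107 | 0.264 | 0.448 | 0.591 | 0.632 |

At $\beta=2$, the optimal guarantee is about 56% larger than the one obtained from the best single-objective ratio. For oblivious margins $\epsilon=0.01$, $0.1$ and $1$, Theorem VI.3 gives the fractions $0.026$, $0.212$ and $0.545$.

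The fraction $1/3.58$ claimed in [1] can be guaranteed from a look-ahead margin only when $\beta$ is at least about $1.78$. From an oblivious margin, it requires $\epsilon$ of at least about $0.15$.

## VIII. Conclusion and Future Work

Over i.i.d. frames, $W(\Lambda)$ is the largest region that can be promised to a deadline oblivious scheduler from the knowledge that $\Lambda$ is achievable with look-ahead. One algorithm attains it without statistics. For per-user timely throughput constraints, we obtained the exact worst-case reward fraction under both notions of feasibility margin.

These are worst-case characterizations, and a particular instance may have an oblivious region larger than $W(\Lambda)$. Our fixed-channel instances use many users with widely different peak rates, so better guarantees may hold when these are bounded. We have also not determined the best convergence rate, or how many frames are needed to reach the guarantee of Theorem VI.3 with unknown statistics.
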